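# Minimax Regret of K-Armed Linear Contextual Bandits with Bounded Noise: Nearly Linear in $d$ for Oblivious Contexts, $\Theta(d^{3/2}\log T)$ for Adaptive Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded reward noise that visits the ends of its support permits logarithmic regret in linear contextual bandits. For $K$ arms and oblivious contexts, Xu and Li proved a bound of $O(d^3\log(dT))$ for an optimistic set membership algorithm, SME-OFU, and left the dependence on $d$ open. This paper determines the joint dependence on $d$ and $K$. With rewards of order one, the minimax regret is $d\sqrt{\min\{d,\log K\}}$ up to factors polylogarithmic in $d$ and $T$. A polynomial-time algorithm attains it without knowing the noise law. We also show that SME-OFU itself has regret $O(d^{3/2}\log T)$, even for adaptive contexts. For such contexts this is optimal up to a constant for every $K\ge2$.

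## I. Introduction

In a linear contextual bandit (LCB), an agent repeatedly picks one of $K$ context vectors in $\mathbb R^d$ and receives a noisy linear function of its choice. Under sub-Gaussian noise, the regret over $T$ stages grows like $\sqrt T$ [2], [4].

Bounded noise can be far more informative, because a reward near the end of its range rules out a half-space of parameters. Set membership estimation (SME) keeps the parameters that have not been ruled out. Xu and Li [1] combined SME with optimism in the face of uncertainty (OFU) and proved regret $O(d^3\log(dT))$. They gave no lower bound, and their guarantee does not improve when there are few arms.

**Our Contributions.** The table summarizes our results for uniform noise and mean rewards in $[-1,1]$. Here $d_K=\min\{d,\log K\}$. The upper bounds hold for general noise laws with mass near the boundary.

| Contexts | Bound in [1] | Our upper bound | Our lower bound |
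|---|---|---|---|
| Oblivious | $d^3\log(dT)$ | $d\sqrt{d_K}\,\mathrm{polylog}(d,T)$ | $d\sqrt{d_K}\log T$ |
| Adaptive, any $K\ge2$ | not stated | $d^{3/2}\log T$ | $d^{3/2}\log T$ |

The first row uses a new elimination algorithm. It transforms rewards into low-variance observations that remain almost linear in the context, although the noise law is unknown. The second row uses SME-OFU unchanged, under the assumptions of [1].

**Related Work.** To our knowledge, [1] gives the best published bound for this model. For Gaussian noise, the role of $K$ is understood for oblivious contexts [3]–[5] and, recently, for adaptive ones [6]. There, adaptivity costs only logarithmic factors when $K=2$, whereas here it costs about $\sqrt d$. Estimation rates for SME are known under persistent excitation [7] and for random designs [8]. The order $d^{3/2}$ also occurs as the expected facet number of the isotropic Poisson zero cell [9], a geometric analogue of the SME set.

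Several tools are borrowed. Our analysis of SME-OFU combines a recursion in the style of online Lewis weights [10] with Gaussian PAC-Bayes smoothing [11]. The elimination algorithm uses the layers of [3], [4] and sample weights as in [12]. Our lower bounds reveal the parameter one scale at a time, as in [5]. The adaptive one hides a good arm among identically distributed decoys, an idea also used in [6].

## II. Problem Formulation

### A. Linear Contextual Bandit Formulation

At stage $t\le T$ the agent sees $X_{t,1},\dots,X_{t,K}\in\mathbb R^d$, plays $a_t$, and receives $r_t=\theta_*^\top X_{t,a_t}+\eta_t$. Its regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_a\theta_*^\top X_{t,a}-\theta_*^\top X_{t,a_t}\Big).$$
As in [1], $\|\theta_*\|_\infty\le\theta_{\max}$ and $\|X_{t,a}\|_2\le x_{\max}$. Put $B=\sqrt d\,\theta_{\max}x_{\max}$, and let $G\in(0,B]$ be a known bound on all $|\theta_*^\top X_{t,a}|$.

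Contexts are *oblivious* if they are fixed in advance. They are *adaptive* if they may depend on $\theta_*$ and on earlier contexts, arms and rewards. We write $\|x\|_A^2=x^\top Ax$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### B. Assumptions

Both assumptions come from [1].

**Assumption 1 (Bounded Noise).** The noise $\eta_t$ is independent of the past and of the current contexts and arm. It has mean zero, and $|\eta_t|\le\eta_{\max}$.

**Assumption 2 (Tight Bound).** For all $t$ and $\epsilon\in(0,\epsilon_0]$, both $\mathbb P(\eta_t\ge\eta_{\max}-\epsilon)$ and $\mathbb P(\eta_t\le-\eta_{\max}+\epsilon)$ are at least $c_0\epsilon$.

We write $q(h)=c_0\min\{h,\epsilon_0\}$.

### C. Preliminaries: SME-OFU and Standard Inequalities

SME-OFU [1] starts from $\Theta_0=[-\theta_{\max},\theta_{\max}]^d$. It plays an arm maximizing $\max_{\theta\in\Theta_{t-1}}\theta^\top X_{t,a}$ and sets
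$$\Theta_t=\Theta_{t-1}\cap\{\theta:|r_t-\theta^\top X_{t,a_t}|\le\eta_{\max}\}.$$
Let $\Gamma_t=\Theta_t-\theta_*$. Since $\theta_*\in\Theta_{t-1}$, the regret at stage $t$ is at most $\max_{\gamma\in\Gamma_{t-1}}\gamma^\top X_{t,a_t}$.

Besides Bernstein's inequality, we use four standard facts.

- *Ville.* A nonnegative supermartingale started at 1 ever exceeds $e^u$ with probability at most $e^{-u}$.
- *Donsker–Varadhan.* $\int F\,d\pi'\le\log\int e^F d\pi+\mathrm{KL}(\pi'\|\pi)$.
- *Matrix Chernoff* [15]. If independent positive semidefinite $p\times p$ matrices satisfy $\|Z_i\|\le R$ and $\sum_i\mathbb EZ_i\preceq\mu I$, then $\mathbb P(\|\sum_iZ_i\|\ge6\mu)\le pe^{-\mu/R}$.
- *Brascamp–Lieb* [16]. The law $N(0,s^2I)$, conditioned on a convex set of positive measure, has covariance at most $s^2I$.

## III. Algorithm Design & Regret Guarantees

### A. Our Algorithm Design: Tilted Elimination

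Suppose a predictor has errors $he_1,\dots,he_n$ on $n$ samples, with $|e_i|\le1$. Its scaled residuals are $z_i=e_i+\eta_i/h$. A nonlinear function of $z_i$ can focus on the informative boundary and so reduce variance. However, its mean is generally nonlinear in $e_i$, and regression can amplify that bias by $\sqrt d$ (cf. [13]).

For i.i.d. noise of any law, the mean of $e^{\nu z_i}$ is proportional to $e^{\nu e_i}$. Differentiating at $\nu=0$ would recover $e_i$. We approximate this derivative by interpolation.

For an integer $D\ge1$, let $\nu_p=(1-\cos(p\pi/D))/4$ for $p=0,\dots,D$. Let $\alpha_p$ be the derivative at 0 of the $p$-th Lagrange basis polynomial for these nodes. Define
$$\Psi_i(z)=\sum_{p=0}^D\alpha_p\,\frac{e^{\nu_pz_i}}{\frac1n\sum_{j=1}^ne^{\nu_pz_j}},\qquad z\in\mathbb R^n.$$
Adding a constant to all coordinates of $z$ leaves $\Psi$ unchanged.

Use the features $\phi_{t,a}=(X_{t,a}/x_{\max},1)$. For $\delta\in(0,1)$ and absolute constants $C_1,C_2$ chosen in Appendix D, set
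$$\Lambda=\log\frac{3dTB(c_0+1/G)}{\delta},\qquad D=\lceil C_1\log(2d\Lambda)\rceil,\qquad h_k=2^{-k}G,\qquad\lambda_k=(h_k/B)^2,$$
$$\tau_k=\frac{q(h_k)}{C_2D^4\Lambda},\qquad L=\lceil\log_2(2+c_0GT)\rceil,\qquad j_0=\Big\lceil\log_2\big(4\sqrt{1+d_K/\Lambda}\big)\Big\rceil.$$

**Algorithm 1 (Tilted Elimination).** For $1\le\ell\le L$ and $1\le k\le\ell+j_0$, create an empty *group* $(\ell,k)$ with matrix $V_{\ell,k}=\lambda_kI_{d+1}$. At stage $t$, set $\mathcal A=\{1,\dots,K\}$ and go through the *layers* $\ell=1,\dots,L$.

1. If $\|\phi_{t,a}\|^2_{V_{\ell,k}^{-1}}>\tau_k$ for some $k$ and some $a\in\mathcal A$, take the smallest such $k$ and then the smallest such $a$. Play $a$. Store $(\phi_{t,a},r_t)$ in group $(\ell,k)$ with weight $\omega=\tau_k/\|\phi_{t,a}\|^2_{V_{\ell,k}^{-1}}$. Add $\omega\phi_{t,a}\phi_{t,a}^\top$ to $V_{\ell,k}$ and end the stage.
2. Otherwise set $\hat\vartheta_0=0$. For $k=1,\dots,\ell+j_0$, use the samples $(\phi_i,r_i,\omega_i)$ of group $(\ell,k)$ to compute
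$$z_i=\frac{r_i-\phi_i^\top\hat\vartheta_{k-1}}{h_{k-1}},\qquad\hat\vartheta_k=V_{\ell,k}^{-1}\sum_i\omega_i\phi_i\big(\phi_i^\top\hat\vartheta_{k-1}+h_{k-1}\Psi_i(z)\big).$$
3. Keep the arms of $\mathcal A$ whose score $\phi_{t,a}^\top\hat\vartheta_{\ell+j_0}$ is within $2h_\ell$ of the largest score in $\mathcal A$.

If all layers are passed, play any remaining arm and store nothing.

The running time is polynomial in $d,K,T,\Lambda$.

### B. Regret Guarantees

The first theorem sharpens Theorem 1 of [1] for the same algorithm and assumptions.

**Theorem 1 (SME-OFU).** *Let Assumptions 1 and 2 hold, allow adaptive contexts, and define $\kappa$ by*
$$\kappa^{-1}=\theta_{\max}x_{\max}+\frac{\epsilon_0+2\min\{\eta_{\max},B\}}{c_0\epsilon_0}.$$
*With probability at least $1-\delta$, SME-OFU satisfies*
$$\mathrm{Reg}(T)\le C\kappa^{-1}\big(d^{3/2}\log(2T)+d\log(1/\delta)\big).$$

**Theorem 2 (Tilted Elimination).** *Let Assumptions 1 and 2 hold, with identically distributed noise and oblivious contexts. With probability at least $1-\delta$, Algorithm 1 satisfies*
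$$\mathrm{Reg}(T)\le\frac{Cd}{c_0}\left(\sqrt{1+\frac{d_K}{\Lambda}}+\frac G{\epsilon_0}\right)\Lambda^3\log^4(2d\Lambda).$$

For the lower bounds, let the noise be uniform on $[-1,1]$ and take $\theta_{\max}=x_{\max}=G=1$. Let $\mathcal R^{\rm obl}$ and $\mathcal R^{\rm ad}$ be the minimax expected regrets, over randomized policies, for oblivious and adaptive contexts.

**Theorem 3 (Lower Bounds).** *There is an absolute constant $T_*$ such that, for $d,K\ge2$ and $T\ge\max\{d^6,T_*\}$,*
$$\mathcal R^{\rm obl}\ge c\,d\sqrt{d_K}\log T,\qquad\mathcal R^{\rm ad}\ge c\,d^{3/2}\log T.$$

**On the Dependence on $d$ and $K$.** Take $\delta=1/T$. In the range of Theorem 3, the three theorems give
$$c\,d\sqrt{d_K}\log T\le\mathcal R^{\rm obl}\le C\,d\sqrt{d_K}\,\log^3T\,\log^4(d\log T),\qquad\mathcal R^{\rm ad}=\Theta(d^{3/2}\log T).$$
Oblivious regret is therefore nearly linear in $d$ for polynomially many arms. When $\log K\ge cd$, Theorems 1 and 3 give $\mathcal R^{\rm obl}=\Theta(d^{3/2}\log T)$.

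**On the Constants.** For a fixed noise law and fixed $\theta_{\max},x_{\max}$, the factor $\kappa^{-1}$ is bounded in $d$. Theorem 1 then improves the leading term of [1] by $d^{3/2}$. Even if $\eta_{\max}$ grows with $d$, it improves that term by order $d$. The near-linear rate in Theorem 2 refers to $G=O(1)$. If one only knows $G\le B$, the term containing $G$ can be of order $d^{3/2}$.

**On Prior Knowledge.** SME-OFU needs the exact $\eta_{\max}$ but not $c_0,\epsilon_0$. Algorithm 1 needs valid values of $c_0,\epsilon_0$ but not $\eta_{\max}$. Its analysis uses Assumption 2 only at the upper end of the support.

## IV. Proofs of the Theorems

The supporting lemmas are proved in the Appendix. Notation is local to each subsection and its lemmas.

### A. Proof of Theorem 1

We reduce to uniform cuts, enclose $\Gamma_t$ in an ellipsoid of radius $O(\sqrt d)$, and maintain that radius through epochs.

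**Step 1: Reduction to uniform cuts.** Put $x_t=\kappa X_{t,a_t}$.

**Lemma 1.** *On an enlarged probability space there are adapted variables $U_t$, each uniform on $[0,1]$ given the past and $x_t$, such that $U_t-1\le x_t^\top\gamma\le U_t$ for all $\gamma\in\Gamma_t$.*

**Step 2: An enclosing ellipsoid within one epoch.** The analysis maintains a matrix $A$, initially $\bar A=\kappa^2x_{\max}^2I$. Every $\gamma\in\Gamma_0$ has $\|\gamma\|_{\bar A}^2\le4d$. We will always have $A\succeq\bar A$, so $\sigma_t:=\|x_t\|_{A^{-1}}\le1$.

Call stage $t$ *counted* if $\sigma_t\ge1/T$. At a counted stage, update
$$A\leftarrow A+x_tx_t^\top/\sigma_t.$$
An *epoch* is complete once its counted $\sigma_t$ sum to at least $9d$. In any epoch the counted $\sigma_t$ thus sum to at most $10d$, and all $\sigma_t$ sum to at most $11d$.

**Lemma 2.** *There is an absolute constant $C_*\ge8$ with the following property. Condition on the history before an epoch, and let $A^{\rm in}$ be its initial matrix. For each $u\ge0$, with probability at least $1-e^{-u}$, after every stage $t$ of the epoch the current matrix satisfies*
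$$\|\gamma\|_A^2\le2\|\gamma\|_{A^{\rm in}}^2+C_*(d+u^2)\quad\text{for all }\gamma\in\Gamma_t.\tag{1}$$

Let $\xi_e$ be the least $u\ge0$ for which (1) holds throughout epoch $e$. Set $\xi_e=0$ if that epoch never starts. Lemma 2 gives $\mathbb E[\exp(\xi_e/2)\mid\text{earlier epochs}]\le2$. By Ville's inequality, with probability at least $1-\delta$,
$$\sum_{e\le E}\xi_e\le1.4E+2\log(1/\delta)\quad\text{for all }E.\tag{2}$$

**Step 3: Resetting and counting epochs.** When epoch $e$ is complete, reset
$$A\leftarrow\bar A+\frac{A}{6(1+\xi_e/\sqrt d)^2}.$$
Then every epoch starts with $\|\gamma\|_A^2\le C_*d$ on the current error set. Indeed, this holds initially. If it holds at the start of epoch $e$, then (1) gives
$$\|\gamma\|_A^2\le3C_*(\sqrt d+\xi_e)^2\tag{3}$$
throughout that epoch. After the reset, $\|\gamma\|_A^2\le4d+C_*d/2\le C_*d$.

An update adds at most $T\bar A$, and a reset preserves any bound $A\preceq b\bar A$ with $b\ge2$. Hence $A\preceq(2+T^2)\bar A$ always.

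An update multiplies $\det A$ by $1+\sigma_t\ge2^{\sigma_t}$. A reset lowers $\log\det A$ by at most $d\log6+2\sqrt d\,\xi_e$. Since $9\log2-\log6\ge4$, the number $E$ of complete epochs satisfies
$$4dE-2\sqrt d\sum_{e\le E}\xi_e\le d\log(2+T^2).$$
By (2), $E\le\log(2+T^2)+4d^{-1/2}\log(1/\delta)$.

**Step 4: Assembly.** By Cauchy–Schwarz and (3), a stage $t$ of epoch $e$ has regret at most $\kappa^{-1}\sigma_t\sqrt{3C_*}(\sqrt d+\xi_e)$. Therefore
$$\mathrm{Reg}(T)\le11\sqrt{3C_*}\,\kappa^{-1}d\sum_{e\le E+1}(\sqrt d+\xi_e).$$
Substituting (2) and the bound on $E$ proves the theorem. ∎

### B. Proof of Theorem 2

We bound the group sizes, analyze one refinement, and deduce the accuracy of each layer.

**Step 1: Group sizes.** Every insertion multiplies $\det V_{\ell,k}$ by $1+\tau_k$. Also $V_{\ell,k}\preceq(\lambda_k+2T)I$. The parameter choices give $L+j_0\le C\Lambda$ and $\log(1/\lambda_k)\le C\Lambda$. So the size of group $(\ell,k)$ always satisfies
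$$n_{\ell,k}\tau_k\le2(d+1)\log(1+2T/\lambda_k)\le Cd\Lambda.\tag{4}$$

**Step 2: One refinement.** The next bound has no term linear in $\log|\mathcal S|$. This is why the regret scales with $\sqrt{\log K}$ rather than $\log K$.

**Lemma 3.** *Let $h>0$, $u\ge1$, $0<\tau\le c\,q(h)/u$ and $n\ge1/(4\tau)$. For $i\le n$, fix $\phi_i\in\mathbb R^{d+1}$, $\omega_i\in(0,1]$ and $e_i\in[-1,1]$, and let $\bar e$ be the average of the $e_i$. Fix a positive definite $V\succeq\sum_i\omega_i\phi_i\phi_i^\top$ with $\omega_i\|\phi_i\|^2_{V^{-1}}\le\tau$ for all $i$. Fix a finite set $\mathcal S\subset\{\phi:\|\phi\|^2_{V^{-1}}\le\tau\}$. Let $z_i=e_i+\eta_i/h$ with i.i.d. noise. With probability at least $1-(D+1)(d+5)e^{-u}$, every $\phi\in\mathcal S$ satisfies*
$$\Big|\sum_i\omega_i\phi^\top V^{-1}\phi_i\,\big(\Psi_i(z)-e_i+\bar e\big)\Big|\le CD^2\left(\sqrt{\frac{\tau(u+\log|\mathcal S|)}{q(h)}}+2^{-D}\sqrt{n\tau}\right).$$

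**Step 3: Accuracy of a layer.** Intermediate estimates need to be accurate only on the samples of the next group. Only the last estimate must cover all $K$ arms.

**Lemma 4.** *With probability at least $1-\delta$, the following holds whenever the algorithm computes scores at a stage $t$ in a layer $\ell$. There is a number $b$, common to all arms, such that*
$$|\phi_{t,a}^\top\hat\vartheta_{\ell+j_0}-\theta_*^\top X_{t,a}-b|\le h_\ell\quad\text{for all }a\in\mathcal A.$$

**Step 4: Assembly.** On this event an optimal arm is never removed. Every arm that survives layer $\ell$ has gap at most $4h_\ell$, and initially all gaps are at most $2h_0$. So a stage stored in layer $\ell$ costs at most $8h_\ell$. The stages that pass all layers cost at most $4Th_L\le4/c_0$ in total. By (4),
$$\begin{aligned}\mathrm{Reg}(T)&\le\frac4{c_0}+CdD^4\Lambda^2\sum_{\ell\le L}h_\ell\sum_{k\le\ell+j_0}\Big(\frac1{c_0h_k}+\frac1{c_0\epsilon_0}\Big)\\&\le\frac{CdD^4\Lambda^2}{c_0}\Big(L\,2^{j_0}+\frac{(2+j_0)G}{\epsilon_0}\Big).\end{aligned}$$
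Now use $L+j_0\le C\Lambda$ and $2^{j_0}\le8\sqrt{1+d_K/\Lambda}$. ∎

### C. Proof of Theorem 3

Both bounds use one prior, which is revealed to the agent scale by scale.

**Step 1: The prior.** Put $m=d-1$, $\beta=10^{-4}$ and $J=\lfloor\frac16\log_2T\rfloor$. For $1\le j\le J$ set
$$T_j=2^j\lceil\sqrt T\rceil\le2T^{2/3},\qquad s_j=\beta m/T_j,\qquad\rho_j=\sqrt m\,s_j\le1.$$
Let $s_{J+1}=0$ and draw independent $g_j\sim N(0,(s_j^2-s_{j+1}^2)I_m)$. Define
$$w_j=\sum_{i\ge j}g_i\sim N(0,s_j^2I_m),\qquad Z_j=\sum_{i<j}g_i,\qquad\theta_*=(w_1,1).$$

The game has $J$ phases, after which all contexts are zero. In phase $j$, each nonzero context has the form
$$X=\tfrac12(v,\,-v^\top Z_j-\Delta),\qquad\|v\|=1,\quad\Delta\in\{0,\rho_j/2\}.\tag{5}$$
Its mean reward is $\frac12(v^\top w_j-\Delta)$.

Let $W=\max_j\|w_j\|$. If $W\le1/2$, all norm and reward constraints hold. Extend the policy arbitrarily to other inputs. The event $W>1/2$ contributes expected regret at most
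$$T\,\mathbb E[W\mathbf 1\{W>1/2\}]\le8T\sum_j\mathbb E\|w_j\|^4\le24T\sum_j\rho_j^4\le1,$$
where we used $T\ge d^6$. For large $T_*$, it therefore suffices to bound the regret averaged over the prior.

**Step 2: Little is learned within a phase.** Consider a stage of phase $j$, before any new directions $v$ are drawn. Let $\mathcal H$ be generated by $g_1,\dots,g_{j-1}$, the policy's random seed, and all earlier contexts and rewards. Put $\bar w=\mathbb E[w_j\mid\mathcal H]$.

**Lemma 5.** *Suppose that at most $T_i/2$ nonzero contexts are played in each phase $i$. Suppose also that every direction so far was generated from the $\mathcal H$ of its own stage and fresh randomness. Then $\mathrm{Cov}(w_j\mid\mathcal H)\preceq s_j^2I$ and $\mathbb E\|\bar w\|\le\rho_j/100$.*

**Step 3: Oblivious contexts.** Phase $j$ has $T_j/2$ stages. Every arm has the form (5), with $\Delta=0$ and an independent uniform direction $v_{t,a}$. All contexts can be drawn in advance.

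Let $\chi=\mathbb E\max_a(v_{t,a})_1$. The fresh directions are independent of $(\mathcal H,w_j)$. So the best arm earns $\frac\chi2\mathbb E\|w_j\|$ in expectation, while the agent earns at most $\frac\chi2\mathbb E\|\bar w\|$. Moreover $\mathbb E\|w_j\|\ge\mathbb E\|w_j\|_1/\sqrt m=\sqrt{2/\pi}\,\rho_j$. By Lemma 5, each stage costs at least $\chi\rho_j/4$. The total is at least $J\beta\chi m^{3/2}/8$.

It remains to show $\chi\ge c\sqrt{d_K/m}$. By monotonicity in $K$, we may assume $2\le K\le2^m$. Write $v_a=y_a/\|y_a\|$ with $y_a$ standard Gaussian, and put $Y=\max_a(v_a)_1$. Lengths and directions are independent, so standard bounds on Gaussian maxima give
$$c\sqrt{\log K}\le\mathbb E\max_a(y_a)_1\le\mathbb E\max_a\|y_a\|\cdot\mathbb EY_+\le3\sqrt m\,\mathbb EY_+.$$
By symmetry, $\mathbb EY_-=\int_0^\infty\mathbb P((v_1)_1<-x)^K\,dx\le\frac12\mathbb EY_+$. Thus $\chi\ge\frac12\mathbb EY_+$, and the first bound follows.

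**Step 4: Adaptive contexts.** If $m<10^4$, Step 3 suffices. Otherwise divide each phase into $M=\lceil m^{3/2}\rceil$ blocks of $N=\lfloor T/(JM)\rfloor$ stages. Put $n_j=\lfloor T_j/(2M)\rfloor$. For large $T_*$,
$$\beta/8\le n_j\rho_j\le\beta/2,\qquad N\ge2n_j,\qquad N\rho_j\ge\beta T^{1/3}/(8J).$$

Define an environment $\mathbb P_0$ as follows. At the start of a block $b$ in phase $j$, draw $w'$ afresh from the conditional law of $w_j$ given $\mathcal H$. This law does not involve the policy's seed. Arm 1 is (5) with $v=w'/\|w'\|$ and $\Delta=\rho_j/2$. The other arms are zero. Let $F_b$ be the event that arm 1 is played $n_j$ times in the block. Once this happens, all arms are zero for the rest of the block.

By Lemma 5,
$$\mathbb E_0|v^\top w_j|\le\mathbb E_0\|\bar w\|+s_j\le0.02\rho_j.$$
So with probability at least $0.92$, each play of arm 1 costs at least $\rho_j/8$. If $\mathbb P_0(F_b)\ge1/2$ for every block, the expected regret is at least $0.42\,JM\beta/64\ge c\,d^{3/2}\log T$.

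Otherwise, fix a block with $\mathbb P_0(F_b)<1/2$. Let $\mathbb P_b$ follow $\mathbb P_0$ before this block, use $w'=w_j$ in it, and offer only zeros afterwards. The pair $(\mathcal H,w')$ has the same law in both environments, so couple it identically.

The two means of arm 1 then differ by at most $\|w'-w_j\|/2$, where $w_j$ is the value under $\mathbb P_0$. Shifting uniform noise by $\mu$ changes its law by at most $|\mu|/2$ in total variation. Coupling the at most $n_j$ rewards of arm 1 gives
$$|\mathbb P_b(F_b)-\mathbb P_0(F_b)|\le n_j\mathbb E_0\|w'-w_j\|/4\le0.01.$$
By Chebyshev's inequality, $\|w_j\|\ge3\rho_j/4$ with probability at least $0.99$. Hence, with $\mathbb P_b$-probability at least $0.48$, arm 1 has mean at least $\rho_j/8$ and is declined at least $N/2$ times. The expected regret is then at least
$$cT^{1/3}/\log T\ge T^{1/4}\log T\ge d^{3/2}\log T$$
for large $T_*$. ∎

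## V. Conclusion

Under bounded noise with mass near the boundary, the minimax regret of $K$-armed LCB is $d\sqrt{\min\{d,\log K\}}$ up to polylogarithmic factors for oblivious contexts. For adaptive contexts it is $\Theta(d^{3/2}\log T)$, and SME-OFU attains it. Three questions remain open: 1) the exact logarithmic factors in the oblivious case with few arms; 2) attaining Theorem 2 without knowing $c_0,\epsilon_0$; 3) extending Theorem 2 to noise laws that vary over time.

## Appendix

**Contents.** Appendices A and B support Theorem 1, C and D support Theorem 2, and E supports Theorem 3.

### A. Proof of Lemma 1

Let $F$ be the distribution function of $\eta_t$. Using fresh randomness, draw $U_t$ uniformly from $[F(\eta_t-),F(\eta_t)]$. Then $U_t$ is uniform on $[0,1]$ given the past and $x_t$.

Take $\gamma\in\Gamma_t$ and put $\mu=\gamma^\top X_{t,a_t}$. Then $|\eta_t-\mu|\le\eta_{\max}$ and $|\mu|\le2\min\{\eta_{\max},B\}$. The definition of $\kappa$ therefore gives $q(|\mu|)\ge\kappa|\mu|$.

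If $\mu>0$, then $\eta_t\ge-\eta_{\max}+\mu$. Assumption 2 and the continuity of $q$ give $U_t\ge F(\eta_t-)\ge q(\mu)\ge\kappa\mu$. If $\mu<0$, the same argument at the upper end gives $1-U_t\ge\kappa|\mu|$. ∎

### B. Proof of Lemma 2

An uncounted stage leaves $A$ unchanged and can only shrink $\Gamma_t$. So consider only the counted stages of the epoch, and relabel them $i=1,2,\dots$. Put $A_0=A^{\rm in}$ and $A_i=A_{i-1}+x_ix_i^\top/\sigma_i$.

*Auxiliary tests.* Let $\pi$ be the standard Gaussian law of $\zeta=(\zeta_0,\zeta_1,\dots,\zeta_T)\in\mathbb R^d\times\mathbb R^T$. Fix a level $s\in\{s_0,2s_0,4s_0,\dots\}$, where $s_0=2^{18}$. Define
$$y_i=\frac{s^{3/4}}{\sigma_i}\,x_i^\top A_{i-1}^{-1}\Big(A_0^{1/2}\zeta_0+\sum_{1\le j<i}\frac{x_j\zeta_j}{\sqrt{\sigma_j}}\Big),\qquad I_i=\mathbf 1\{|y_i|\ge2s,\ s\sigma_i\le1\}.$$
Let $H_i=I_i\mathbf 1\{U_i<s\sigma_i\}$ if $y_i>0$, and $H_i=I_i\mathbf 1\{1-U_i<s\sigma_i\}$ otherwise. Let $O_i=\mathbf 1\{\min(U_i,1-U_i)<s\sigma_i\}$.

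For fixed $\zeta$, the variable $y_i$ is predictable, and $H_i$ is conditionally Bernoulli with mean $s\sigma_iI_i$. Since $1-e^{-1}\ge1/2$, the process $\exp\sum_{i\le n}(s\sigma_iI_i/2-H_i)$ is a supermartingale. So is its integral against $\pi$. Since $O_i$ has conditional mean at most $2s\sigma_i$, the process $\exp\sum_{i\le n}(O_i-4s\sigma_i)$ is also a supermartingale.

Put $u_s=u+\log s$. By Ville's inequality, outside an event of probability at most $\sum_s2e^{-u_s}\le e^{-u}$, all $s$ and $n$ satisfy
$$\log\int\exp\sum_{i\le n}\Big(\frac{s\sigma_iI_i}2-H_i\Big)d\pi\le u_s,\qquad\sum_{i\le n}O_i\le40sd+u_s.\tag{6}$$
Fix data satisfying (6). The rest of the proof is deterministic.

*Change of measure.* Fix $n$ and a point $\gamma$ of the error set after counted stage $n$. Put
$$z_i=x_i^\top\gamma/\sigma_i,\qquad Q=\|\gamma\|^2_{A_n}=\|\gamma\|_{A_0}^2+\sum_{i\le n}\sigma_iz_i^2.$$
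Obtain $\pi'$ from $\pi$ by shifting $\zeta_0$ by $s^{-3/4}A_0^{1/2}\gamma$, and shifting $\zeta_j$ by $s^{-3/4}x_j^\top\gamma/\sqrt{\sigma_j}$ for $1\le j\le n$. Then $\mathrm{KL}(\pi'\|\pi)=Q/(2s^{3/2})$.

Under $\pi'$, the bracket in the definition of $y_i$ has mean $s^{-3/4}A_{i-1}\gamma$ and covariance $A_{i-1}$. Hence $y_i\sim N(z_i,s^{3/2})$. Lemma 1 says $U_i-1\le\sigma_iz_i\le U_i$, which has two consequences.

- If $|z_i|\ge2s$, then $s\sigma_i\le1$, so $\int I_i\,d\pi'\ge1/2$.
- If $H_i=1$ and $y_i>0$, then $z_i<s$ and $y_i\ge2s$. The case $y_i<0$ is symmetric. So $H_i\le O_i\mathbf 1\{|y_i-z_i|>s\}$, and $\int H_i\,d\pi'\le2e^{-\sqrt s/2}O_i$.

Let $N_s=\sum_{i\le n}\sigma_i\mathbf 1\{|z_i|\ge2s\}$. The Donsker–Varadhan inequality and (6) give
$$\frac{sN_s}4\le\frac Q{2s^{3/2}}+3u_s+80sd\,e^{-\sqrt s/2}.\tag{7}$$

*Summing over levels.* We have $|z_i|\le\|\gamma\|_{A_{i-1}}\le\sqrt Q$. A dyadic decomposition of the $|z_i|$, followed by (7), yields
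$$\begin{aligned}\sum_{i\le n}\sigma_iz_i^2&\le40s_0^2d+\sum_{s\le\sqrt Q}16s^2N_s\\&\le Cd+32Q\sum_ss^{-1/2}+384\sqrt Q\,\big(u+\log(1+Q)\big).\end{aligned}$$
The middle term is at most $Q/4$ by the choice of $s_0$. The last term is at most $Q/4+C(1+u^2)$. Therefore $Q\le\|\gamma\|_{A_0}^2+Q/2+C(d+u^2)$, which gives (1). ∎

### C. Proof of Lemma 3

Put $w_i=\omega_i\phi^\top V^{-1}\phi_i$. Since $\omega_i\le1$, we have $\sum_iw_i^2\le\tau$ and $\sum_i|w_i|\le\sqrt{n\tau}$. Define
$$f_i(\nu)=\frac{\exp(\nu e_i)}{\frac1n\sum_j\exp(\nu e_j)},\qquad\text{so that }f_i'(0)=e_i-\bar e.$$

*Bias.* Every polynomial $P$ of degree at most $D$ satisfies $\sum_p\alpha_pP(\nu_p)=P'(0)$. The product formula for the Lagrange basis shows that $\alpha_p$ has sign $(-1)^{p+1}$. The degree-$D$ Chebyshev polynomial in $1-4\nu$ equals $(-1)^p$ at $\nu_p$ and has derivative $-4D^2$ at 0. Hence $\sum_p|\alpha_p|=4D^2$.

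For complex $|\nu|\le1$, we have $\mathrm{Re}\exp(\nu e_j)\ge e^{-1}\cos1$. So $f_i$ is analytic on this disc and bounded by 14. By Cauchy's estimates, its degree-$D$ Taylor polynomial has error at most $14\cdot2^{-D}$ on $[0,1/2]$. Thus
$$\Big|\sum_p\alpha_pf_i(\nu_p)-(e_i-\bar e)\Big|\le56D^22^{-D}.\tag{8}$$

*Fluctuation.* Fix a node $\nu\in[0,1/2]$ and write $f_i=f_i(\nu)\in(0,3]$. Let
$$Y_i=\frac{e^{\nu\eta_i/h}}{\mathbb Ee^{\nu\eta_1/h}},\qquad\bar Y=\frac1n\sum_jf_jY_j,\qquad b=\frac2{q(h)}.$$
Assumption 2 gives $\mathbb Ee^{\nu(\eta_1-\eta_{\max})/h}\ge e^{-1/2}q(h)$. Hence $0\le Y_i\le b$, $\mathbb EY_i=1$ and $\mathbb EY_i^2\le b$. The ratio at this node in $\Psi_i(z)$ equals $f_iY_i/\bar Y$. We use three events.

(i) We have $\mathbb E\bar Y=1$, and $bu/n\le8\tau u/q(h)$ is small. By Bernstein's inequality, $|\bar Y-1|\le C\sqrt{bu/n}\le1/2$ except with probability $2e^{-u}$.

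(ii) The matrices $\omega_iY_i^2V^{-1/2}\phi_i\phi_i^\top V^{-1/2}$ have norm at most $b^2\tau$, and their means sum to at most $bI$. By matrix Chernoff, their sum is at most $6bI$ except with probability $(d+1)e^{-1/(b\tau)}\le(d+1)e^{-u}$. Then $\sum_iw_i^2Y_i^2\le6b\tau$ for all $\phi\in\mathcal S$ at once. With $\xi_i=w_if_i(Y_i-1)$, this implies $\sum_i(\xi_i^2+\mathbb E\xi_i^2)\le72b\tau$.

(iii) As in [14], the inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives, for every real $a$,
$$\mathbb E\exp\Big(a\sum_i\xi_i-\frac{a^2}2\sum_i(\xi_i^2+\mathbb E\xi_i^2)\Big)\le1.$$
Apply Markov's inequality and a union bound over $\mathcal S$ and both signs. On the event of (ii), except with further probability $2e^{-u}$, every $\phi\in\mathcal S$ has $|\sum_i\xi_i|\le12\sqrt{b\tau(u+\log|\mathcal S|)}$.

On all three events,
$$\Big|\sum_iw_i\Big(\frac{f_iY_i}{\bar Y}-f_i\Big)\Big|=\frac{\big|\sum_i\xi_i+(1-\bar Y)\sum_iw_if_i\big|}{\bar Y}\le C\sqrt{b\tau(u+\log|\mathcal S|)}.$$
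Take a union bound over the $D+1$ nodes and sum with weights $|\alpha_p|$. Adding (8) multiplied by $\sum_i|w_i|$ completes the proof. ∎

### D. Proof of Lemma 4

*Independence.* The noise is i.i.d., and a stage's group is selected before its reward is seen. We may therefore generate the process by giving each group its own independent noise sequence, read in order.

The computations in layers below $\ell$ never use data from layer $\ell$ or above. Condition on the noise sequences of the layers below $\ell$. Since the contexts are oblivious, this fixes the stages that reach layer $\ell$ and their sets $\mathcal A$. Item 1 of Algorithm 1 does not consult rewards. Hence all features, weights and matrices in layer $\ell$ are fixed as well.

*Hypotheses of Lemma 3.* Fix a stage $t$ at which layer $\ell$ computes scores. Consider group $(\ell,k)$ at that stage, with size $n$ and matrix $V$. Matrices only grow, so $\omega_i\|\phi_i\|^2_{V^{-1}}\le\tau_k$. Some feature of norm at least 1 passes the test in item 1. Thus $1+2n\ge1/\tau_k$, and $n\ge1/(4\tau_k)$.

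For $k<\ell+j_0$, let $\mathcal S_k$ consist of the features stored in group $(\ell,k+1)$. Each passed test $k$ when it was stored. So $\|\phi\|^2_{V^{-1}}\le\tau_k$ on $\mathcal S_k$, and $\log|\mathcal S_k|\le\Lambda$.

For $k=\ell+j_0$, let $\mathcal S_k=\{\phi_{t,a}:a\in\mathcal A\}$ if $\log K\le d$. Otherwise let $\mathcal S_k$ be a $\frac12$-net of the ellipsoid $\{\phi:\|\phi\|^2_{V^{-1}}\le\tau_k\}$, in the norm whose unit ball is that ellipsoid. Such a net exists with at most $5^{d+1}\le e^{4d}$ points.

*Induction on $k$.* We construct $\vartheta_k=(x_{\max}\theta_*,b_k)$, starting from $b_0=0$, such that for $k\ge1$,
$$|\phi^\top(\hat\vartheta_k-\vartheta_k)|\le h_k\max\Big\{1,\sqrt{\log|\mathcal S_k|/\Lambda}\Big\}\quad\text{for all }\phi\in\mathcal S_k.\tag{9}$$
Condition also on the noise of the groups $(\ell,k')$ with $k'<k$. For the samples of group $(\ell,k)$, the numbers
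$$e_i=\phi_i^\top(\vartheta_{k-1}-\hat\vartheta_{k-1})/h_{k-1}$$
are then fixed. They lie in $[-1,1]$, by the definition of $G$ if $k=1$ and by (9) for $k-1$ otherwise.

The residuals are $z_i=e_i+\eta_i/h_{k-1}-b_{k-1}/h_{k-1}$, and the last term does not affect $\Psi$. Set $b_k=b_{k-1}-h_{k-1}\bar e$. Then $|b_k|\le2G$ and $\|\vartheta_k\|\le3B$. Also
$$\phi^\top(\hat\vartheta_k-\vartheta_k)=h_{k-1}\sum_i\omega_i\phi^\top V^{-1}\phi_i\big(\Psi_i(z)-e_i+\bar e\big)-\lambda_k\phi^\top V^{-1}\vartheta_k.$$
The last term has modulus at most $3B\sqrt{\lambda_k\tau_k}\le h_k/2$ once $C_2\ge36$.

Apply Lemma 3 to the sum, with $h=h_{k-1}$, $\tau=\tau_k$ and $u=C_3\Lambda$. Choose the constants in the following order.

1. By (4), a large $C_1$ makes the term $CD^22^{-D}\sqrt{n\tau_k}$ at most $1/8$.
2. A large $C_3$ gives $TL(L+j_0)(D+1)(d+5)e^{-u}\le\delta$.
3. A large $C_2$ ensures $\tau_k\le c\,q(h_{k-1})/u$ and makes the other term of Lemma 3 at most $\frac18\max\{1,\sqrt{\log|\mathcal S_k|/\Lambda}\}$.

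Since $h_{k-1}=2h_k$, this proves (9). The choice of $C_3$ covers the union bound over all $(t,\ell,k)$.

Finally take $k=\ell+j_0$. The error is linear in $\phi$, so passing from the net to the ellipsoid costs a factor of 2. In either case, every arm of $\mathcal A$ has error at most $4h_k\sqrt{1+d_K/\Lambda}\le h_\ell$. The lemma holds with $b=b_k$. ∎

### E. Proof of Lemma 5

Condition throughout on $g_1,\dots,g_{j-1}$ and the seed. Given the preceding observations, contexts and actions carry no further information about $w_j$. Each reward from a nonzero context equals $\frac12v^\top w_j$ plus a known number plus uniform noise.

At every time up to the present, the posterior of $w_j$ is therefore $N(0,s_j^2I)$ conditioned on an intersection of slabs. By Brascamp–Lieb, its covariance is at most $s_j^2I$.

Next let $\mu$ be a centered random variable with standard deviation $\varsigma>0$, and let $\eta$ be independent uniform noise. Compare the law of $\mu+\eta$ given $\mu$ with the fixed density $\exp(-(|y|-1)_+/b)/(2+2b)$. Since $\mathbb E_\eta(|\mu+\eta|-1)_+\le\mu^2/4$, the choice $b=\varsigma/2$ bounds the mutual information by
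$$I(\mu;\mu+\eta)\le\log(1+b)+\frac{\varsigma^2}{4b}\le\varsigma.$$

Each nonzero play thus reveals at most $s_j/2$ nats about $w_j$, and zero contexts reveal nothing. There are at most $\sum_{i\le j}T_i/2\le T_j$ nonzero plays. By the chain rule, $I(w_j;\mathcal H)\le\beta m/2$.

The Gaussian law maximizes entropy for a given second moment, so $\mathbb E\|w_j-\bar w\|^2\ge\rho_j^2e^{-\beta}$. Hence $\mathbb E\|\bar w\|^2\le\beta\rho_j^2$, and the claim follows from $\sqrt\beta=1/100$. ∎
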